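# Covariance Random Orthogonalization: Private Federated Learning in Massive MIMO at the Accuracy of a Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random orthogonalization lets a massive multiple-input multiple-output (MIMO) base station aggregate federated learning (FL) updates without learning the channel of any client. We ask how much differential privacy this ignorance can provide, and show that it can replace a trusted curator. In our design each of $K$ clients sends one burst of Gaussian noise whose covariance encodes its update. No pilots, channel knowledge or shared secrets are used. For fixed $\varepsilon$, polynomially small $\delta$, and any fixed ratio of antennas to clients, the mean squared error is $1+o(1)$ times that of the central $(\varepsilon,\delta)$-private Gaussian mechanism. The uplink takes $o(K)$ slots of one fading block, whatever the model dimension. For large models, the slot count can be made optimal among unbiased one-block schemes up to a factor of order $\sqrt{\log K}$. A second calibration protects against arbitrarily many noiseless antennas, and costs a factor of about $1+K/M$ when $M$ antennas are used for decoding. The main tool is a sharp privacy bound for Wishart matrices with unequal covariances.

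## I. Introduction

Over-the-air computation (AirComp) is attractive for private FL. A single-antenna server sees only a superposition, so the noise added by each client protects all the others [2]. An antenna array removes this protection [5]. A base station (BS) that knows the channels and has enough antennas can separate the $K$ clients. Each client must then hide behind its own noise, which multiplies the error variance by $K$.

Wei, Shen, Yang and Poor [1] introduced *random orthogonalization*, in which the BS never learns the individual channels. The clients send a common pilot, and the BS correlates each data slot with the pilot slot. They remark that this should improve privacy, but do not quantify the gain. This paper asks: **how private can aggregation be when the only obstacle facing a massive MIMO server is that it does not know the individual channels?**

The obvious approach fails. Suppose each client in [1] adds its share of a trusted curator's Gaussian noise, which has variance $\nu^2=\Theta(1/K)$ per coordinate at a fixed privacy level. Let one client hold either $0$ or the first basis vector, and let the others hold $0$. The total energy sent in the first data slot then changes by $1$ in mean. Its standard deviation is at most $(2K\nu^4+4\nu^2)^{1/2}$, which tends to zero. A large array measures this energy and identifies the client's input.

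The leak arises because the array reveals the correlations between *all* pairs of slots, while [1] uses only those involving the pilot. Our design, *covariance random orthogonalization*, puts the update into all of these correlations. We prove the following.

- Changing the covariance of one of $K$ nearly isotropic Gaussian signals by $\Delta$ is as hard to detect from their Gram matrix as a shift of about $\|\Delta\|_F/\sqrt K$ in a standard normal variable. The other covariances may all differ and may be known to the observer (Theorem 1).
- The design therefore matches the privacy and accuracy of the central Gaussian mechanism, including the leading constant (Theorem 2 and Corollary 3). If the array size is known, the interference that limits [1] is fully converted into privacy.
- For large models, a Gaussian privacy level $\mu$ requires about $K\mu$ slots, and about this many suffice (Proposition 1 and Theorem 2).

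Section II reviews earlier work, and Section III gives the model. Section IV describes the design, Section V analyzes it, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Works

**Private AirComp.** Superposed noise gives privacy against single-antenna servers [2]–[4]. Liu, Yan and Zhang [5] show that a multi-antenna server with channel knowledge extracts more. Recent multi-antenna guarantees concern the released model or the combined signal [6], or a processor that never sees the raw antenna samples [7]. Correlated perturbations [8] need coordination among the clients. We know of no earlier keyless scheme that matches the constant of the Gaussian mechanism while exposing every antenna sample.

**Privacy of Gram matrices.** Ding et al. [9] add Gaussian noise to records and then mix them by a random orthogonal matrix. Their bound needs more records than dimensions, and the noise per record does not vanish as the number of records grows. Pierquin et al. [10] derive privacy bounds from the Fisher information of noncentral Wishart laws, and we likewise argue through a score function. In [11], [12], a curator releases Gaussian samples that all share one data-dependent covariance. In our setting each sample has its own covariance, set by a different client, and this is the main difficulty.

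**Communication cost of aggregation.** With a trusted shuffler, unbiased protocols need $\Omega(\min(K\varepsilon^2,d)/\log K)$ messages per client to reach the central error in dimension $d$ [13]. Under secure aggregation, Chen et al. [14] sketch updates to roughly $K^2\varepsilon^2$ dimensions, and we borrow that idea. Aggregation from the sum channel also appears in [15]. The fact that $L$ slots expose about $L^2$ covariance parameters underlies activity detection in massive MIMO [16].

## III. System Model

Throughout, $c$ and $C$ are sufficiently small and sufficiently large positive absolute constants. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### A. FL Model

In each round, $K$ selected clients hold updates $x_1,\dots,x_K\in\mathbb R^d$ with $\|x_k\|\le1$. The BS needs an unbiased estimate $\hat x$ of $\bar x=\frac1K\sum_kx_k$. We write $\mathsf{MSE}$ for the supremum of $\mathbb E\|\hat x-\bar x\|^2$ over all inputs. The downlink is error-free.

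### B. Communication Model

We use the Rayleigh block fading model of [1], rescaled by $\sqrt M$. Client $k$ sends $w_k\in\mathbb C^L$ over $L$ slots of one block, with $\mathbb E\|w_k\|^2\le L$. Antenna $m$ receives

$$y_m=\sum_{k=1}^K h_{mk}w_k+n_m,\qquad m=1,\dots,M.$$

The coefficients $h_{mk}\sim\mathcal{CN}(0,1)$ and noises $n_m\sim\mathcal{CN}(0,\sigma^2I)$ are independent, unknown to all parties, and redrawn in each round. Here $\sigma^2=1/\mathsf{SNR}\ge0$. Define

$$S=\sum_{k=1}^Kw_kw_k^H,\qquad \tilde S=S+\sigma^2I,\qquad \chi=1+\frac{(K+\sigma^2)^2}{KM}.$$

Given the signals, the $y_m$ are i.i.d. $\mathcal{CN}(0,\tilde S)$. Hence the view $Y=(y_1,\dots,y_M)$ of the BS is a randomized function of the Gram matrix $S$.

### C. Privacy Model

Two inputs are neighbors if they differ in the update of one client. Let $\Phi$ be the standard normal distribution function, and put

$$\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$

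This is the privacy curve of the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$. Two laws $P,P'$ are *$(\mu,\delta)$-close* if, in both orders,

$$P'(\mathcal A)\le e^\varepsilon P(\mathcal A)+\delta+(1-\delta)\delta_\mu(\varepsilon)$$

for all events $\mathcal A$ and all $\varepsilon\ge0$. A scheme is *$(\mu,\delta)$-GDP* if the laws of its view on any two neighbors are $(\mu,\delta)$-close.

This is the Gaussian differential privacy of [17] with a failure probability $\delta$, written $G_\mu\otimes f_{0,\delta}$ there. It is preserved by post-processing, and $J$ adaptive uses are $(\mu\sqrt J,J\delta)$-GDP [17].

Our benchmark is a trusted curator who adds Gaussian noise to $\bar x$. The sensitivity is $2/K$, so its error at privacy level $\mu$ is

$$\mathsf{MSE}^*=\frac{4d}{K^2\mu^2}.$$

## IV. Covariance Random Orthogonalization

Let $\mathbb H$ be the real space of traceless Hermitian $L\times L$ matrices, with the Frobenius inner product. Let $G_1,\dots,G_d$ be public, independent, isotropic Gaussian elements of $\mathbb H$ with $\mathbb E\|G_i\|_F^2=1$. Call $G\in\mathbb H$ *flat* if

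$$\|G\|_F\le1+L^{-1/2}\quad\text{and}\quad\|G\|\le10/\sqrt L.$$

Put $\beta=\mathbb E[\|G_1\|_F^2\,\mathbf 1\{G_1\text{ is flat}\}]$. Given a gain $0<\gamma\le\sqrt L/20$, the uplink has three steps.

**(U1) Covariance encoding.** Client $k$ computes $X_k=\sum_ix_{k,i}G_i$. If $x_k\neq0$ and $X_k/\|x_k\|$ is not flat, it resets $X_k$ to $0$.

**(U2) Uplink noise transmission.** Using private randomness, client $k$ sends

$$w_k\sim\mathcal{CN}(0,\Sigma_k),\qquad \Sigma_k=I+\gamma X_k.$$

The power constraint holds because $\operatorname{tr}\Sigma_k=L$.

**(U3) Receiver computation.** The BS outputs

$$\hat x_i=\frac{\operatorname{tr}(G_i\hat S)}{\beta\gamma K},\qquad \hat S=\frac1M\sum_{m=1}^My_my_m^H.$$

**Remark 1.** Each entry of $\hat S$ is the inner product of the array outputs in two slots. This is the projection of [1], with every slot serving as a pilot for every other slot.

## V. Performance Analyses

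We first give a lower bound for all one-block schemes. We then analyze the privacy and accuracy of the design, and finally its convergence.

### A. Lower Bound

**Proposition 1 (Slots needed for unbiased aggregation).** *Let $\sigma>0$. Every unbiased scheme that uses $L$ slots of one block, with arbitrary encoders and public randomness, has*

$$\mathsf{MSE}\ge\frac{d}{2L^2\log\big(30(1+KL^2\sqrt M\,\mathsf{SNR})\big)}-1.$$

The proof is in Appendix E. Suppose that $d\ge(K\mu)^2$ and that $M$ and $\mathsf{SNR}$ are at most polynomial in $K$. For $\mu\le1$, an error of $O(\mathsf{MSE}^*)$ then requires $L=\Omega(K\mu/\sqrt{\log K})$.

### B. Privacy and Accuracy

**Theorem 1 (Privacy of a Wishart matrix with unequal covariances).** *Let $K\ge C$, $L\le K$ and $0<\kappa\le c$. Let $w_k\sim\mathcal{CN}(0,\Sigma_k)$ be independent, with $\|\Sigma_k-I\|\le\kappa$ for all $k$. Replace $\Sigma_1$ by $\Sigma_1+\Delta$, which obeys the same bound, and put $\mu_0=\|\Delta\|_F/\sqrt K$.*

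*(a) The two laws of $S$ are $(\mu,e^{-\sqrt K})$-close, with*

$$\mu=\mu_0\big(1+C\kappa+CK^{-1/4}\big).$$

*(b) If also $L\le cK$ and $M\ge\sqrt K$, the two laws of $Y$ are $(\mu,e^{-\sqrt K})$-close, with*

$$\mu=\mu_0\big(\chi^{-1/2}+C\kappa+C\sqrt{L/K}+CK^{-1/4}\big).$$

The proof is in Appendix C. To interpret (a), note that $\operatorname{tr}(\Delta S)$ shifts in mean by $\|\Delta\|_F^2$ and has standard deviation $(1+O(\kappa))\sqrt K\|\Delta\|_F$. The theorem says that no test does appreciably better than this linear one. This holds even when $L=K$, where $S$ is far from Gaussian.

**Theorem 2 (Matching the trusted curator).** *Let $L\le K$. In each case below, there is a gain $\gamma$ for which the design is unbiased and $(\mu,e^{-\sqrt K})$-GDP, for every $d$.*

*(a) Unknown array. Suppose $\eta=K\mu/L+L^{-1/4}\le c$. A single gain gives privacy for all $M$ and all $\sigma\ge0$, and*

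$$\mathsf{MSE}\le(1+C\eta)\,\chi\,\mathsf{MSE}^*.$$

*(b) Known array. Suppose $\eta'=\chi\,(\eta+\sqrt{L/K})\le c$. With a gain that depends on $M$ and $\sigma$,*

$$\mathsf{MSE}\le(1+C\eta')\,\mathsf{MSE}^*.$$

The proof is in Appendix D. The factor $\chi\approx1+K/M$ in (a) is the interference penalty found in [1]. In (b) it disappears, because interference and receiver noise impede the attacker by the same factor as they impede the estimator.

Taking $L$ to be a large constant multiple of $1+K\mu$ already gives an error of $O(\chi\,\mathsf{MSE}^*)$. For bounded $\chi$, this is within a factor $O(\sqrt{\log K})$ of the slot count required by Proposition 1.

**Corollary 3 (Fixed privacy budget).** *Fix $\varepsilon>0$. Let $K\to\infty$ with $\chi$ bounded, and let $\delta\to0$ with $\delta\ge2e^{-\sqrt K}$. Using $o(K)$ slots, the design is $(\varepsilon,\delta)$-differentially private and*

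$$\mathsf{MSE}\le(1+o(1))\,\frac{8d\log(1/\delta)}{K^2\varepsilon^2},$$

*uniformly in $d$. The right side is asymptotic to the error of the optimally calibrated central Gaussian mechanism.*

*Proof.* Choose $\mu$ with $\delta_\mu(\varepsilon)=\delta/2$. By the normal tail estimate, $\log\delta_\mu(\varepsilon)\sim-\varepsilon^2/(2\mu^2)$ as $\mu\to0$. Hence both this $\mu$ and the curator's value are asymptotic to $\varepsilon/\sqrt{2\log(1/\delta)}$. Apply Theorem 2(b) with $L=\lceil K\sqrt\mu\rceil$, for which $\eta'\to0$. ∎

**Remark 2.** Privacy holds for every value of the public matrices, even if the BS chooses them. Theorem 1 also tolerates small power control errors, which can be absorbed into the $\Sigma_k$. If the BS learns the signals and channels of all but $K'\ge\max(L,C)$ clients, Theorem 1(a) still protects those clients, with $K'$ in place of $K$.

### C. Model Convergence

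Let $f$ be the average of the local losses $f_k$ over a population of clients.

**Assumption 1.** On a closed convex set $\mathcal C$, the function $f$ is $\lambda$-strongly convex with minimum $f^*$, and $\|\nabla f_k\|\le1$ for all $k$.

**Corollary 4 (Private convergence).** *In round $t$, select $K$ clients uniformly at random and aggregate their gradients as in Theorem 2(b), with fresh public matrices. Take a projected gradient step of size $2/(\lambda(t+1))$. Under Assumption 1, the linearly weighted average $\bar\theta_T$ of the first $T$ iterates satisfies*

$$\mathbb Ef(\bar\theta_T)-f^*\le\frac{2}{\lambda(T+1)}\Big[1+(1+C\eta')\,\mathsf{MSE}^*\Big].$$

*Given the schedule, a client selected $J$ times has $(\mu\sqrt J,Je^{-\sqrt K})$-GDP.*

*Proof.* For unbiased gradient estimates with second moment at most $B^2$, this method has error at most $2B^2/(\lambda(T+1))$ [18]. Here we may take $B^2=1+\mathsf{MSE}$. Privacy follows by composition. ∎

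With $\eta'=0$, this is the bound that the same analysis gives for a trusted curator.

## VI. Conclusions

Unknown Rayleigh fading exposes only the Gram matrix of the transmitted signals. When updates are encoded in covariances, this is enough to match the central Gaussian mechanism in fewer slots than there are clients.

The results have limits. The absolute constants are not optimized and no experiments are reported, so we make no claim for small $K$. A factor $\sqrt{\log K}$ remains between the two slot bounds. The guarantee also depends on the fading model: it does not cover a BS that obtains individual pilots in the same block, or clients with distinguishable spatial signatures.

## Appendix A: Preliminaries

For a scalar random variable, write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. We write $Z=O_*(b)$ if

$$\|Z\|_p\le Cb\sqrt p\qquad\text{for all }2\le p\le2\sqrt K.$$

We use two standard facts.

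**(F1)** A polynomial $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_p\le C\sqrt p\,\big\|\|\nabla F\|\big\|_p$ for $p\ge2$. This is the Maurey–Pisier inequality [19].

**(F2)** Let $L\le K$ and $2\le q\le K$. For at most $K$ independent vectors $u_k\sim\mathcal{CN}(0,A_k)$ in $\mathbb C^L$ with $A_k\preceq8I$,

$$\Big\|\,\big\|\tfrac1K\textstyle\sum_k(u_ku_k^H-A_k)\big\|\,\Big\|_q\le C\sqrt{(L+q)/K}.$$

This follows from Bernstein's inequality and a $1/4$-net, as in [20, Sec. 4.6].

To prove Theorem 1, we may assume $\Delta\ne0$. We move the first covariance along $\Sigma_1+t\Delta$ for $0\le t\le1$. The hypotheses hold along the whole segment. Fix $t$, and rename the current first covariance $\Sigma_1$. Put $n=K-1$, write $w_k=\Sigma_k^{1/2}z_k$, and define

$$Q_k=\Sigma_k^{-1/2}(z_kz_k^H-I)\Sigma_k^{-1/2},\qquad D_k=\Sigma_1-\Sigma_k.$$

The derivative of the log-density of $w_k$ in a covariance direction $\Gamma$ is $\operatorname{tr}(Q_k\Gamma)$. Hence the law $P_t$ of the observation, which is $S$ or $Y$, satisfies

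$$\tfrac{d}{dt}P_t(\mathcal A)=\mathbb E[\mathbf 1_{\mathcal A}\,\zeta_0],\qquad \zeta_0=\operatorname{tr}(Q_1\Delta).\tag{1}$$

Write $Z\equiv Z'$ if $Z-Z'$ has conditional mean zero given the observation. In (1), the score $\zeta_0$ may be replaced by any equivalent variable. For functions of $w=(w_1,\dots,w_K)$, equivalence given $S$ implies equivalence given $Y$.

## Appendix B: Lemmas

The first lemma reduces privacy to finding a nearly Gaussian equivalent of the score.

**Lemma 1.** *Suppose that for every $t$ we have $\zeta_0\equiv aN+O_*(b)$, with $N$ standard normal and $a,b\ge0$. If $\mu=a+Cb\le1$, then $P_0$ and $P_1$ are $(\mu,e^{-\sqrt K})$-close.*

*Proof.* Let $\delta_0=e^{-2\sqrt K}$ and $\psi(q)=\Phi'(\Phi^{-1}(q))$. Recall that $\psi(q)\ge cq\sqrt{\log(1/q)}$ for $q\le1/2$.

Suppose $q=P_t(\mathcal A)\in[\delta_0,1/2]$. Then $|\mathbb E[\mathbf 1_{\mathcal A}N]|\le\psi(q)$, since tail events are extremal. For the remainder $Z=O_*(b)$, Hölder's inequality with $p=\max(2,\log(1/q))$ gives

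$$|\mathbb E[\mathbf 1_{\mathcal A}Z]|\le q^{1-1/p}\|Z\|_p\le Cb\,\psi(q).$$

Complements handle $q\in[1/2,1-\delta_0]$. By (1), the map $t\mapsto\Phi^{-1}(P_t(\mathcal A))$ is therefore $\mu$-Lipschitz once $P_t(\mathcal A)$ is clipped to $[\delta_0,1-\delta_0]$.

The function $F(q)=\Phi(\Phi^{-1}(q)+\mu)$ is increasing. Undoing the clipping gives

$$P_1(\mathcal A)\le F(P_0(\mathcal A))+F(\delta_0)+\delta_0.$$

Now $F(q)\le e^\varepsilon q+\delta_\mu(\varepsilon)$ and $\delta_\mu(\varepsilon)\le1/2$. Hölder's inequality also gives $F(\delta_0)\le e^{3\mu^2/2}\delta_0^{3/4}$. For large $K$, the last two terms thus total at most $\frac12e^{-\sqrt K}$, which proves the required inequality. The other order is symmetric. ∎

**Lemma 2.** *Let $\xi=\sum_k\operatorname{tr}[(z_kz_k^H-I)\Gamma_k]$, with $z_k$ independent standard complex Gaussian vectors and $\Gamma_k$ Hermitian. Put $v=\sum_k\|\Gamma_k\|_F^2>0$ and $b=\max_k\|\Gamma_k\|_F$. For $p\ge2$,*

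$$\|\xi\|_p\le C(\sqrt{pv}+pb).$$

*There is also a standard normal $N$, which is a function of $\xi$, such that*

$$\|\xi-\sqrt vN\|_p\le Cpb\qquad\text{for }2\le p\le2v/b^2.$$

*Proof.* Scale so that $v=1$. Diagonalizing gives $\xi=\sum_i\lambda_i(e_i-1)$, where the $e_i$ are independent unit exponentials, $\sum_i\lambda_i^2=1$ and $|\lambda_i|\le b$. The first claim is Bernstein's inequality.

For the second, put $\tau=\sum_i\lambda_i^2e_i$. Integration by parts gives $\mathbb E[\xi g(\xi)]=\mathbb E[\tau g'(\xi)]$ for smooth test functions $g$. Bernstein's inequality gives $\|\tau-1\|_p\le C(\sqrt p\,b+pb^2)$.

We now use the argument of Ledoux, Nourdin and Peccati [21]. Let $\xi_\phi=\xi\cos\phi+N'\sin\phi$, with $N'$ an independent standard normal. For $0<\phi\le\pi/2$, each quantile of $\xi_\phi$ moves with velocity

$$\mathbb E[N'\cos\phi-\xi\sin\phi\mid\xi_\phi]=\cos\phi\;\mathbb E[(1-\tau)N'\mid\xi_\phi].$$

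The equality follows by integrating by parts in $\xi$ and in $N'$. Integrating over $\phi$ shows that the quantile coupling satisfies $\|\xi-N\|_p\le\|N'\|_p\|\tau-1\|_p\le Cpb$. ∎

The next identity transfers the score of client 1 to any other client.

**Lemma 3.** *For $k\ne1$,*

$$\mathbb E\big[Q_1-Q_k-Q_1D_kQ_k\;\big|\;w_1w_1^H+w_kw_k^H\big]=0.$$

*Proof.* For Hermitian $\Theta$, let

$$\varphi_k=\mathbb Ee^{iw_k^H\Theta w_k}=\det(I-i\Sigma_k\Theta)^{-1}.$$

Differentiating in $\Sigma_k$ gives

$$\mathbb E\big[e^{iw_k^H\Theta w_k}Q_k\big]=\varphi_kR_k,\qquad R_k=i\Theta(I-i\Sigma_k\Theta)^{-1}.$$

By independence,

$$\mathbb E\big[e^{i\operatorname{tr}\Theta(w_1w_1^H+w_kw_k^H)}(Q_1-Q_k-Q_1D_kQ_k)\big]=\varphi_1\varphi_k\,(R_1-R_k-R_1D_kR_k).$$

The right side is zero by the resolvent identity. Uniqueness of Fourier transforms finishes the proof. ∎

Iterating this identity spreads the score over all the clients.

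**Lemma 4.** *Let $\xi_1=\frac1n\sum_{k\ge2}\operatorname{tr}(Q_k\Delta)$. Then $\zeta_0\equiv\xi_1+O_*(\kappa\mu_0)$.*

*Proof.* **1) Expansion.** Let $\operatorname{Av}$ denote the average over ordered tuples of distinct indices $k_1,\dots,k_j\in\{2,\dots,K\}$. Define

$$\xi_j=\operatorname{Av}\operatorname{tr}\big(Q_{k_j}\,D_{k_{j-1}}Q_{k_{j-1}}\cdots D_{k_1}Q_{k_1}\,\Delta\big),$$

$$\zeta_j=\operatorname{Av}\operatorname{tr}\big(Q_1\,D_{k_j}Q_{k_j}\cdots D_{k_1}Q_{k_1}\,\Delta\big).$$

Apply Lemma 3 to the pair $(1,k_j)$, conditionally on all the other signals. This gives $\zeta_{j-1}\equiv\xi_j+\zeta_j$. With $r=\lceil2\log K\rceil+1$, we obtain

$$\zeta_0\equiv\xi_1+\xi_2+\dots+\xi_r+\zeta_r.\tag{2}$$

**2) Removing the distinctness constraint.** We use an averaging device like the one for tetrahedral polynomials in [22]. Let $\omega_k=2e^{i\phi_k}$, where the angles are independent with density $(1+\cos\phi)/(2\pi)$. Then $\mathbb E\omega_k=1$, and $\mathbb E\omega_k^m=0$ for $m\ge2$. Put

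$$A_\omega=\frac1n\sum_{k\ge2}\omega_kQ_k,\qquad B_\omega=\frac1n\sum_{k\ge2}\omega_kD_kQ_k.$$

Averaging over $\omega$ removes exactly the terms with a repeated index. Therefore

$$\xi_j=c_j\,\mathbb E_\omega\operatorname{tr}(A_\omega B_\omega^{j-1}\Delta),\qquad \zeta_r=c_r\,\mathbb E_\omega\operatorname{tr}(Q_1B_\omega^r\Delta),\tag{3}$$

where $c_j=n^j/[n(n-1)\cdots(n-j+1)]\le2^j$.

**3) Norm bounds.** For $k\ge2$, let $V$ have columns $\Sigma_k^{-1/2}z_k$ and let $U$ have columns $\kappa^{-1}D_k\Sigma_k^{-1/2}z_k$. Set

$$\Lambda=1+\frac{\|U\|+\|V\|}{\sqrt K}.$$

Since $\|D_k\|\le2\kappa$, (F2) gives $\|\Lambda\|_q\le C$ for $q\le K$.

Let $\Omega=\operatorname{diag}(\omega_k)$. The matrices $A_\omega$ and $B_\omega/\kappa$ equal $V\Omega V^H/n$ and $U\Omega V^H/n$, up to terms of norm at most $8$ that do not depend on $z=(z_2,\dots,z_K)$. Hence, for every $\omega$:

- their operator norms are at most $C\Lambda^2$;
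- their derivatives along any unit direction in $z$ have Frobenius norm at most $C\Lambda/\sqrt K$.

**4) Moments.** Differentiate (3), and use

$$|\operatorname{tr}(A\dot BA'\Delta)|\le\|A\|\,\|A'\|\,\|\dot B\|_F\|\Delta\|_F.$$

This gives $\|\nabla\xi_j\|\le j(C\Lambda^2)^j\kappa^{j-1}\mu_0$. Also $\mathbb E\xi_j=0$, because the $Q_k$ are independent and centered. For $p\le2\sqrt K$ and large $K$, we have $2rp\le K$. So (F1), applied to real and imaginary parts, yields

$$\|\xi_j\|_p\le C^j\kappa^{j-1}\mu_0\sqrt p.$$

For small $\kappa$, it follows that $\xi_2+\dots+\xi_r=O_*(\kappa\mu_0)$.

Finally, $Q_1$ is independent of $\Lambda$, and $\big\|\|Q_1\|_F\big\|_p\le CK$. By (3) and the choice of $r$,

$$\|\zeta_r\|_p\le CK^{3/2}\mu_0(C\kappa)^r\le C\kappa\mu_0.$$

Substituting these bounds into (2) proves the lemma. ∎

**Lemma 5.** *Let $L\le cK$ and $R=\max(\|S\|/K,\;K\|S^{-1}\|)$. For $2\le p\le2\sqrt K$,*

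$$\|R^2-1\|_p\le C\big(\kappa+\sqrt{L/K}+K^{-1/4}\big).$$

*Proof.* Put $\rho=\|S/K-I\|$. By (F2), $\|\rho\|_q\le\kappa+C\sqrt{(L+q)/K}$. On $\{\rho\le1/2\}$ we have $0\le R^2-1\le6\rho$, which gives the stated bound on that event. Markov's inequality, with $q$ a small multiple of $K$, gives $\Pr(\rho>1/2)\le e^{-cK}$.

It remains to bound $R$ crudely. The quantity $1/(S^{-1})_{ii}$ is the squared distance from row $i$ of $[w_1\cdots w_K]$ to the span of the other rows. Given those rows, row $i$ has independent Gaussian entries of variance at least $1/2$. The squared distance therefore stochastically dominates half of a $\mathrm{Gamma}(K-L+1)$ variable.

Hence $\|\operatorname{tr}S^{-1}\|_{4p}\le C$ and $\|R\|_{4p}\le CK$. By Cauchy–Schwarz, the event $\{\rho>1/2\}$ contributes at most $CK^2e^{-cK/(2p)}\le CK^{-1/4}$. ∎

**Lemma 6.** *Let $C\le L\le K$ and $\kappa=10\gamma/\sqrt L\le1/2$. The design is unbiased, and*

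$$\mathsf{MSE}\le\Big(1+C\kappa+\frac CL\Big)\frac{\chi d}{K\gamma^2}+\frac{Cd}{L^2}.$$

*Proof.* Gaussian concentration gives $\Pr(\|G_1\|_F>1+L^{-1/2})\le e^{-3L/8}$. A $1/4$-net of size $81^L$ gives

$$\Pr(\|G_1\|>10/\sqrt L)\le2\cdot81^Le^{-25(L^2-1)/(2L)}.$$

By Cauchy–Schwarz, $0\le1-\beta\le Ce^{-cL}$.

Given the public matrices, the mean of $\hat x$ is $\frac1K\sum_ku_k$, where $u_{k,i}=\operatorname{tr}(G_iX_k)/\beta$. To study $u_k$, we may assume by rotation invariance that $x_k$ lies on the positive first axis. Then

$$u_{k,i}=\beta^{-1}\|x_k\|\operatorname{tr}(G_iG_1)\,\mathbf 1\{G_1\text{ is flat}\}.$$

Thus $\mathbb Eu_k=x_k$, which proves unbiasedness. Moreover,

$$\mathbb E\|u_k-x_k\|^2\le\beta^{-2}\Big(1+\frac{d+1}{L^2-1}\Big)-1\le\frac{Cd}{L^2}.$$

By convexity, the same bound holds for the average of the $u_k$.

Now fix the public matrices, and put $\bar S=\sum_k\Sigma_k+\sigma^2I$. For $G\in\mathbb H$, the Gaussian fourth moment formula gives

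$$\operatorname{Var}\operatorname{tr}(G\hat S)=\sum_k\operatorname{tr}(G\Sigma_kG\Sigma_k)+\frac1M\Big[\operatorname{tr}(G\bar SG\bar S)+\sum_k(\operatorname{tr}G\Sigma_k)^2\Big].$$

Since $G$ is traceless, $(\operatorname{tr}G\Sigma_k)^2\le\kappa^2L\|G\|_F^2$. The variance is therefore at most $(1+C\kappa)K\chi\|G\|_F^2$. Sum over $G=G_1,\dots,G_d$, divide by $(\beta\gamma K)^2$, and take expectations. The law of total variance completes the proof. ∎

## Appendix C: Proof of Theorem 1

Note that $\mu_0\le2\kappa$, so the condition $\mu\le1$ of Lemma 1 holds in both parts.

**Part (a).** Apply Lemma 2 to $\xi_1$, with $\Gamma_k=\Sigma_k^{-1/2}\Delta\Sigma_k^{-1/2}/n$. Here

$$\sqrt v=\mu_0\big(1+O(\kappa+1/K)\big),\qquad b\le C\mu_0/\sqrt K.$$

We obtain a standard normal $N_1$, which is a function of $w$, with

$$\xi_1=\mu_0N_1+O_*\big(\mu_0(\kappa+K^{-1/4})\big).\tag{4}$$

Lemmas 4 and 1 now give (a).

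**Part (b).** We move part of the score from the signals to the channel. Let $\Xi=\Delta/(2n)$. Replace every $w_k$ by $(I+s\Xi)w_k$, and differentiate $\Pr(Y\in\mathcal A)$ at $s=0$ in two ways.

Treating the change as one in the covariances of the signals gives the score

$$\xi^w=\sum_{k=1}^K\operatorname{tr}\big[Q_k(\Xi\Sigma_k+\Sigma_k\Xi)\big].$$

Treating it as a change in the law of $Y$ given $w$ gives the score

$$\xi^Y=\sum_{m=1}^M\operatorname{tr}\big[(g_mg_m^H-I)\Gamma\big],$$

where $g_m=\tilde S^{-1/2}y_m$ and $\Gamma=\tilde S^{-1/2}(\Xi S+S\Xi)\tilde S^{-1/2}$. For small $s$, the conditional derivative is at most $C\sqrt M\|\Xi\|_FR^2$. This is integrable by Lemma 5, so we may differentiate under the expectation.

Hence $\xi^w\equiv\xi^Y$, and so

$$\xi_1\equiv\frac1\chi\,\xi_1+\Big(1-\frac1\chi\Big)\xi^Y+\Big(1-\frac1\chi\Big)(\xi_1-\xi^w).\tag{5}$$

In $\xi_1-\xi^w$, the coefficient of $Q_k$ has Frobenius norm at most $\kappa\|\Delta\|_F/n$ for $k\ge2$, and at most $2\|\Delta\|_F/n$ for $k=1$. The first claim of Lemma 2 gives

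$$\xi_1-\xi^w=O_*\big(\mu_0(\kappa+K^{-1/4})\big).\tag{6}$$

Next consider $\xi^Y$. In an eigenbasis of $S$, with eigenvalues $s_i\in[K/R,KR]$,

$$\Gamma_{ij}=\Xi_{ij}\,\frac{s_i+s_j}{\sqrt{(s_i+\sigma^2)(s_j+\sigma^2)}}.$$

So $\sqrt M\|\Gamma\|_F$ lies within a factor $R^2$ of

$$\frac Kn\cdot\frac{\sqrt M\|\Delta\|_F}{K+\sigma^2}=\frac Kn\cdot\frac{\mu_0}{\sqrt{\chi-1}}.$$

In particular, $\|\Gamma\|_F\le CR^2\mu_0/\sqrt K$.

Given $w$, the $g_m$ are independent standard Gaussian vectors. Apply Lemma 2 conditionally on $w$, with $v/b^2=M\ge\sqrt K$. This gives a standard normal $N_2$ that is independent of $w$, and hence of $N_1$. Put $e=\kappa+\sqrt{L/K}+K^{-1/4}$. By Lemma 5 and $\sqrt{\chi-1}/\chi\le1$,

$$\Big(1-\frac1\chi\Big)\xi^Y=\mu_0\frac{\sqrt{\chi-1}}{\chi}N_2+O_*(\mu_0e).\tag{7}$$

Combining Lemma 4 with (4)–(7) yields

$$\zeta_0\equiv\frac{\mu_0}{\chi}\big(N_1+\sqrt{\chi-1}\,N_2\big)+O_*(\mu_0e).$$

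The first term is normal with variance $\mu_0^2/\chi$. Lemma 1 gives (b). ∎

## Appendix D: Proof of Theorem 2

Fix the public matrices and two neighboring inputs. Step U1 ensures that

$$\|\Sigma_k-I\|\le\kappa=\frac{10\gamma}{\sqrt L},\qquad \mu_0\le\frac{2\gamma}{\sqrt K}\,(1+L^{-1/2}).$$

Let $C_1$ be a sufficiently large absolute constant.

For (a), take

$$\gamma=\frac{\mu\sqrt K}{2(1+C_1\eta)}.$$

Then $\kappa\le5\mu\sqrt{K/L}\le5\eta$. By Theorem 1(a), the two laws of $S$ are $(\mu,e^{-\sqrt K})$-close. By post-processing, so are the two laws of $Y$, for every $M$ and $\sigma$.

For (b), take

$$\gamma=\frac{\mu\sqrt{K\chi}}{2(1+C_1\eta')}.$$

The hypothesis gives $L\le cK$ and $M\ge K/\chi\ge KL^{-1/4}\ge\sqrt K$. It also gives

$$\sqrt\chi\,\big(\kappa+\sqrt{L/K}+K^{-1/4}\big)\le5\eta'.$$

Theorem 1(b) therefore gives the claimed privacy.

In both cases, the error bound follows from Lemma 6 and the identity $d/L^2=\frac14(K\mu/L)^2\,\mathsf{MSE}^*$. ∎

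## Appendix E: Proof of Proposition 1

Give all clients the same $x$, uniform on the unit sphere. Let $Y^+$ consist of $Y$ and the public randomness, and put $u=\mathbb E[x\mid Y^+]$.

For every $a\in\mathbb R^d$ we have $\mathbb Ee^{\langle a,x\rangle}\le e^{\|a\|^2/(2d)}$. The Donsker–Varadhan inequality and data processing then give

$$\tfrac d2\,\mathbb E\|u\|^2\le I(x;Y^+)\le I(S;Y).$$

Unbiasedness gives $\mathbb E\langle\hat x,u\rangle=\mathbb E\langle\hat x,x\rangle=1$. By Cauchy–Schwarz,

$$1+\mathsf{MSE}\ge\mathbb E\|\hat x\|^2\ge\frac{d}{2I(S;Y)}.\tag{8}$$

To bound the information, write $S$ in an orthonormal basis of the Hermitian matrices. Round its $L^2$ coordinates to multiples of $h=\sigma^2/(2L\sqrt M)$, and call the result $S'$. Then $\|S-S'\|_F\le\sigma^2/(4\sqrt M)$, so $S'+\sigma^2I\succeq\frac34\sigma^2I$. Since $a-\log(1+a)\le a^2$ for $|a|\le1/2$,

$$M\,D_{\rm KL}\big(\mathcal{CN}(0,S+\sigma^2I)\,\big\|\,\mathcal{CN}(0,S'+\sigma^2I)\big)\le1.$$

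Taking the mixture of the rounded laws as a reference measure for $Y$ gives $I(S;Y)\le H(S')+1$.

Because $\mathbb E\|S\|_F\le KL$, each integer coordinate of $S'/h$ has mean absolute value at most $a_0=KL/h+1/2$. Its entropy is thus at most $\log(2e(1+a_0))$. Therefore

$$I(S;Y)\le L^2\log\big(30(1+KL^2\sqrt M\,\mathsf{SNR})\big).$$

Substituting this into (8) proves the proposition. ∎
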